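\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}

\begin{document}

\title{\LARGE \bf Exact Consensus in Linear Time with Logarithmic Messages in Anonymous Digraphs with Numbered Links, with an Application to ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) over a directed graph (digraph) needs one network-wide average per iteration. The finite-time consensus method used for this purpose is exact only for generic inputs, exchanges numbers of unbounded precision, and can spend $\Theta(n)$ rounds on every average. We replace it by a deterministic algorithm for $n$ anonymous nodes on a fixed, strongly connected digraph in which each node can number its out-going links and keep its in-coming links apart. The algorithm uses no information about the network. For all $b$-bit inputs, it computes the exact average, and in fact the frequency of every input value, in $O(n)$ rounds with messages of $O(b+\log n)$ bits. This number of rounds is optimal in the worst case. A sequence of $K$ averages, each of which may depend on the earlier ones, takes $O(n+KD)$ rounds, where $D$ is the diameter. Hence exact ADMM costs $O(D)$ rounds per iteration, plus $O(n)$ rounds in total, with at most one vector per message. Within these bounds the outputs become final and all transmissions cease. The nodes can also halt explicitly if they know a bound on $D$, or know that their inputs are distinct. Without some such information, halting is impossible.
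\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{W}{hen} ADMM is used to minimize a sum of private convex costs, every step is local except for one average \cite{boyd}. Jiang and Charalambous \cite{JC} compute this average exactly over a digraph by finite-time exact ratio consensus (FTERC). The nodes learn a linear recurrence during the first iteration and reuse it afterwards. A termination mechanism removes the need for a bound on the network size.

The aim of this approach is exact averaging in a digraph, in linear time and without global information. FTERC achieves it with three qualifications. First, it can fail on a set of inputs of measure zero, and quantized data can lie in this set. Second, it needs exact arithmetic on numbers whose length grows with the number of rounds. Third, every reuse of the recurrence can take $n/2$ rounds even when the diameter is two (Section~\ref{sec:examples}). This paper shows that all three can be removed together, provided that the nodes can number their own links.

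\subsection{Related Work}

FTERC \cite{fterc} builds on the minimal polynomial method of \cite{sundaram}, and its termination mechanism is from \cite{stop}. Other versions of ADMM for digraphs use approximate averages. They need a bound on the diameter \cite{khatana,asyn} or parameters tuned to the network \cite{rokade}. An asynchronous and exact version that does not need the diameter is posed as future work in \cite{asyn}.

The closest results on exact averaging with short messages are the deterministic quantized algorithms of Rikos, Hadjicostis and Johansson \cite{rikos1,rikos2}. They also let each node order its out-going links, and their worst-case bounds are of order $nm^2$ rounds for $m$ links. On undirected graphs, $O(n^2)$ rounds suffice with bounded memory per link and a fixed input alphabet \cite{hot}. On such graphs, accuracy $\epsilon$ is also attainable in $O(n\log(1/\epsilon))$ rounds when $n$ is known up to a constant factor \cite{olshevsky}.

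Anonymous nodes without global information can only compute functions of the input frequencies \cite{hot}. They can compute all of these in a linear number of rounds by exchanging views or history trees \cite{yk,bv,viglietta}. This holds even in time-varying digraphs, where leaders also allow termination in linear time \cite{dlv}. The messages, however, have size polynomial in $n$, even after compression \cite{tani}. Recent algorithms with short messages treat time-varying undirected networks and take a quadratic or larger number of rounds \cite{onebit,logmsg}.

With unique identifiers, pipelined flooding \cite{topkis} gives linear time with short messages. The difficulty is caused by ties, because flooding does not reveal how many nodes hold a value. To our knowledge, no deterministic algorithm for anonymous digraphs was known to combine linear time, logarithmic messages and correctness for all inputs.

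Several of our tools are known. Classes of indistinguishable nodes have equal sizes in port-numbered networks \cite{yk}, and Hendrickx \cite{hendrickx} used the halving of class sizes to bound the depth of views. Lemmas~\ref{lem:gather} and~\ref{lem:table} adapt the pipelining arguments of \cite{topkis} and \cite{lp,pr}. Algorithm~\ref{alg:spec} combines a synchronizer \cite{awerbuch}, rollback \cite{jefferson}, and the symbol-by-symbol spreading of a largest string \cite{cmrz}.

\subsection{Contributions}

All results concern a fixed, strongly connected digraph with numbered links (Assumption~\ref{as:links}).
\begin{enumerate}
\item We compute the frequencies of arbitrary $b$-bit inputs in $O(n)$ rounds with $O(b+\log n)$-bit messages. No identifiers, leader, randomness or global information are used (Theorem~\ref{th:main}). For frequencies this is optimal already at diameter two, and for the average alone it is optimal on rings (Proposition~\ref{pr:lower}).
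\item We compute $K$ successive exact averages, and hence $K$ exact ADMM iterations, in $O(n+KD)$ rounds (Theorems~\ref{th:main} and~\ref{th:admm}). The term $O(n)$ is paid once, even if later inputs break symmetries that earlier inputs respected.
\item The nodes halt simultaneously if they know a bound on $D$ or know that their inputs are distinct (Corollary~\ref{co:halt}). Under asynchronous operation with in-order delivery and an unknown delay bound $\tau$, the time for the outputs to become final grows by a factor $O(\tau)$ (Corollary~\ref{co:delay}).
\end{enumerate}

The algorithm maintains a set $S$ of candidate roots and tries to split the network into $|S|$ identical trees. If it finds a discrepancy, it obtains two nonempty sets whose sizes sum to at most $|S|$. The nodes cannot tell which set is smaller, but they can construct a third set that is no larger than either. Thus $|S|$ is halved without ever being known. In the same spirit, an announcement that needs $e$ hops to spread yields a set of at most $n/(e+1)$ nodes. Slow steps can therefore occur only near the end, and the total time is a geometric sum.

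\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problems. The algorithms are given in Section~\ref{sec:main} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} contains a comparison with FTERC and the lower bounds. Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

The network is a strongly connected digraph $\mathcal G(\V,\mathcal E)$ with $n\ge2$ nodes and diameter $D$. The out-degree of node $v$ is $\mathcal D_v^+$. For a nonempty set $X\subseteq\V$, let $\dist(X,v)$ be the length of a shortest directed path from $X$ to $v$, and let
\[
\ecc(X)=\max_{v\in\V}\dist(X,v)\le D .
\]
The indicator function of $X$ is $\mathbf 1_X$. The length of a sequence $w$ is $|w|$, and $wj$ is $w$ followed by $j$. In the lexicographic order, a proper prefix is smaller than its extensions. All constants in $O(\cdot)$ are absolute.

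\subsection{Finite-Time Exact Ratio Consensus (FTERC)}

Let $P$ be a column stochastic matrix whose entry $p_{vu}$ is positive exactly when $u=v$ or there is a link from $u$ to $v$. FTERC iterates $P$ on the inputs and on the all-ones vector. Node $v$ extrapolates the limits from a recurrence of order
\begin{equation}\label{eq:M}
M_v+1=\dim\operatorname{span}\{e_v^{\top}P^t:t\ge0\},
\end{equation}
where $e_v$ is a coordinate vector. It finds the recurrence from the first singular Hankel matrix of its observed differences. Each later ADMM iteration in \cite{JC} takes $\max_v(M_v+1)$ rounds.

\subsection{Standard ADMM Algorithm}

To minimize $\sum_v f_v(x)$ over $x\in\mathbb R^p$, consensus ADMM with penalty $\rho>0$ starts from $z^0=0$, $\lambda_v^0=0$ and computes
\begin{subequations}\label{eq:admm}
\begin{align}
x_v^{k}&=\operatorname*{argmin}_x\; f_v(x)+\langle\lambda_v^{k-1},x\rangle+\tfrac\rho2\|x-z^{k-1}\|^2,\\
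z^{k}&=\tfrac1n\textstyle\sum_v\big(x_v^{k}+\lambda_v^{k-1}/\rho\big),\\
\lambda_v^{k}&=\lambda_v^{k-1}+\rho(x_v^{k}-z^{k}).
\end{align}
\end{subequations}
Let $\mathcal L(\mathbf x,z,\lambda)=\sum_v[f_v(x_v)+\langle\lambda_v,x_v-z\rangle]$, where $\mathbf x=(x_v)_{v\in\V}$.

\begin{proposition}[{\cite[Theorem~2]{JC}}]\label{pr:admm}
Let every $f_v$ be closed, proper and convex, and let $(\mathbf x^*,z^*,\lambda^*)$ be a saddle point of $\mathcal L$. The means $\bar{\mathbf x}^K,\bar z^K$ of the first $K$ iterates of \eqref{eq:admm} satisfy
\begin{equation}\label{eq:gap}
0\le\mathcal L(\bar{\mathbf x}^K,\bar z^K,\lambda^*)-\mathcal L(\mathbf x^*,z^*,\lambda^*)\le R/K,
\end{equation}
where $R=\|\lambda^*\|^2/(2\rho)+\rho\|\mathbf x^*\|^2/2$.
\end{proposition}

\section{Problem Formulation}\label{sec:problem}

The nodes run the same deterministic program in synchronous rounds $0,1,2,\ldots$. They have no identifiers and know nothing about $n$ or $D$.

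\begin{assumption}[Numbered links]\label{as:links}
Each node $v$ labels its out-going links $1,\ldots,\mathcal D_v^+$ in an arbitrary order. In round $0$ it sends each label over the corresponding link. Each node knows its in-coming links and knows on which of them a message arrives.
\end{assumption}

After round $0$ our algorithms only broadcast, that is, a node sends the same message on all its out-going links. Some knowledge of these links is necessary, since otherwise the average cannot be computed \cite{ht}. Assumption~\ref{as:links} is stronger than what FTERC with equal weights requires, namely the out-degree alone.

We consider two problems.

\emph{Frequencies.} Node $v$ holds a \emph{tag} $a_v$ from a totally ordered set. Every node must find the fraction of nodes that hold each tag. For numerical tags this determines the average.

\emph{Successive averages.} For $k=1,\ldots,K$, node $v$ forms a \emph{local vector} $y_v^k\in\mathbb R^p$ by a deterministic rule from its private data and $z^1,\ldots,z^{k-1}$. Every node must find $z^k=\frac1n\sum_v y_v^k$. The number $K\ge0$ is common to all nodes, and may be determined by a stopping rule applied to the $z^k$. Vectors are added and compared exactly.

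An output \emph{settles by round $t$} if every node holds its correct value at the end of round $t$ and at all later times. Before that, a node may hold a provisional value.

\section{Main Results}\label{sec:main}

We first design a protocol that may call a global maximum operation. We then show how to execute it without any information about the network.

\subsection{Staged protocols}

A \emph{word} is a tuple with a bounded number of integers, at most one tag, and at most one vector. Words are totally ordered, and words of the same format are compared lexicographically. A \emph{segment} is a finite sequence of words followed by an end mark $\#$, which is smaller than every word. Words and end marks are called \emph{cells}.

A \emph{staged protocol} is a sequence of stages, each with two parts.
\begin{itemize}
\item In the \emph{local part}, all nodes start together. In every round, each node that has not yet finished broadcasts one word, possibly blank, and reads the words of its in-neighbors. Each node decides by itself when to finish, after at least one round. It then \emph{proposes} a segment. The default proposal is the empty segment $\#$.
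\item The lexicographically largest proposal $\beta$ is then \emph{announced} to all nodes. The nodes that proposed it form the set $W$ of \emph{winners}.
\end{itemize}
The set $W$ is nonempty, and each node knows whether it belongs to $W$. The past announcements determine which stage comes next, if any. If the local part lasts $L$ rounds and $\beta$ has $|\beta|$ cells, the \emph{cost} of the stage is
\begin{equation}\label{eq:cost}
L+1+|\beta|+\ecc(W).
\end{equation}
Whenever a protocol uses a set of nodes, each node knows only its own membership.

\subsection{Subroutines}

\subsubsection{\textsc{Name}$(X)$}
Let $X\ne\emptyset$. The \emph{name} $\pi_X(v)$ of $v$ is the lexicographically least label sequence of a shortest path from $X$ to $v$. The nodes with name $w$ form the \emph{class} $C_X(w)$. The class of the empty name is $X$.

A node at distance $d$ from $X$ broadcasts ``reached'' in round $d+1$. It broadcasts the $i$th symbol of its name in round $d+1+i$, and finishes after round $2d+1$. A node outside $X$ learns $d$ as the first round in which it hears ``reached'', and retains the links on which it does so. For $i<d$, its $i$th symbol is the least $i$th symbol heard on a retained link, and it discards the links that carried a larger one. Its last symbol is the least label of a link that is still retained.

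\subsubsection{\textsc{Meet}$(X,Y)$}
Let $X,Y\ne\emptyset$. The nodes run \textsc{Name}$(X)$, and each $v\in Y$ proposes the word $1$ followed by $\pi_X(v)$. The result is the set of winners.

\smallskip
The remaining subroutines use the names with respect to a set $S$. We write $C(w)=C_S(w)$, and we order these names first by length and then lexicographically.

\subsubsection{\textsc{Gather}$(h)$}
Initially each node knows the prefixes of its own name. In each of $2h$ rounds, it broadcasts the least name that it knows and has not yet sent, if there is one. The name $wj$ is encoded in one word, as the round in which this node sent $w$ together with $j$. Finally, each node proposes the $h$ least names that it knows, or all of them if it knows fewer. In a proposal, $wj$ is encoded by the position of $w$ and by $j$.

The announced list $\cT$ is closed under prefixes. From then on, a name in $\cT$ is represented by its position in $\cT$.

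\subsubsection{\textsc{Table}}
This subroutine is used only when $\cT$ contains all names. Each node $v$ keeps a sorted list of pairs $(d,w)$, starting with $(0,\pi_S(v))$. On hearing $(d,w)$ it inserts $(d+1,w)$, and it keeps only the least distance for each name. In round $t$ it broadcasts the pair $(d,w)$ at position $r$ of its list if $d+r=t$. There is at most one such pair. It finishes after sending $|\cT|$ pairs.

Each pair carries the tag of the node at which it originated. After its first hop, it also carries the label of that link and the name of the node at its head. Ties between equal pairs are resolved by the least attached data.

Each node proposes its final list in decreasing order. The announced table gives a \emph{level} $\ell(w)$, namely the listed distance, and a tag $a(w)$ for each name $w$. If $\ell(w)>0$, it also gives a label $\sigma(w)$ and a \emph{parent name} $w^+$. We denote by $F$ the class in the first entry, and by $w_0$ the unique name of level $0$.

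\subsubsection{\textsc{Test}}
A \emph{test} is a pair $(A,B)$ of sets of nodes. It \emph{passes} if $A=\emptyset$. For $w\in\cT$ and a label $j$, let $\omega_v(w,j)$ be the number of links with label $j$ from $C(w)$ to $v$, increased by one if $v\in C(w)$ and $\mathcal D_v^+<j$. There are two kinds of tests.
\begin{itemize}
\item In the \emph{link test} $(w,j,w')$, the set $B$ consists of the nodes of $C(w')$ that receive a link with label $j$ from $C(w)$, and $A=\{v:\omega_v(w,j)>\mathbf 1_B(v)\}$.
\item In a \emph{value test} on $C(w)$, the set $B$ consists of the members that hold a given announced value, and $A=C(w)\setminus B$.
\end{itemize}
A list of tests is run in one stage. Each node broadcasts the position of its name in $\cT$, or $0$ if it is absent. It then knows all its memberships, and it proposes the largest index of a test whose set $A$ contains it, if there is one. If an index is announced, \textsc{Test} \emph{fails}, and the winners are exactly the set $A$ of that test.

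\subsubsection{\textsc{Sum}}
Let $e$ be the largest level. A node with name $w$ broadcasts a vector in round $e+1-\ell(w)$. This vector is $y_v^k$ plus, for each name $w'$ whose parent is $w$, the vector received earlier over one link with label $\sigma(w')$ from $C(w')$. The nodes of $C(w_0)$ propose their vectors.

\subsection{Exact consensus by halving}

Algorithm~\ref{alg:halve} combines the subroutines. Besides the candidate set $S$, it keeps a budget $h$ for \textsc{Gather} and a family $\cF$ of sets whose eccentricities contributed to the cost of the previous phase.

\begin{algorithm}[t]
\caption{Exact consensus as a staged protocol}\label{alg:halve}
\textbf{Initialization:} $S=\V$, $h=1$, $\cF=\{\V\}$, $k=1$.

\textbf{Repeat} the following \emph{phase}.
\begin{enumerate}
\item Run \textsc{Name}$(X)$ for all $X\in\cF$ in parallel. Node $v$ proposes the largest of the segments $(|\pi_X(v)|,\text{ index of }X,\ \pi_X(v))$. Let $e$ be the announced length and $W$ the winners. Set $h\leftarrow\max\{h,2e\}$ and $S\leftarrow\textsc{Meet}(W,S)$.
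\item Run \textsc{Name}$(S)$. In a new stage, run \textsc{Gather}$(h)$ to obtain $\cT$.
\item \textsc{Test} the links $(w,j,wj)$ for all $wj\in\cT$.
\item Nodes whose names are not in $\cT$ propose them, encoded so that the least name wins. If a name is announced, double $h$ in case $|\cT|=h$, and in either case end the phase.
\item Run \textsc{Table}. \textsc{Test} the links $(w,\sigma(w),w^+)$ for all $w\ne w_0$, and the tag $a(w)$ on $C(w)$ for all $w$. Output the frequencies of the list $(a(w))_{w\in\cT}$.
\item While $k\le K$: run \textsc{Sum}, \textsc{Test} the announced vector $s$ on $C(w_0)$, output $z^k=s/|\cT|$, and increase $k$. When $k>K$, the protocol ends.
\end{enumerate}
\textbf{If a \textsc{Test} fails} with the pair $(A,B)$, set $S\leftarrow\textsc{Meet}(A,B)$ and end the phase at once.

\textbf{At the end of a phase}, let $\cF$ consist of the winner sets of its stages, except those of completed passes of step~6. Add the class $F$ if \textsc{Table} was run.
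\end{algorithm}

Apart from the completed passes of step~6, a phase has at most $11$ stages. Hence $|\cF|\le12$, and the parallel runs in step~1 fit into one word per round.

\subsection{Fully distributed execution}

A node cannot wait for a maximum to reach it, since it does not know how long this takes. In Algorithm~\ref{alg:spec} it continues with the largest proposal it has seen, and backs up when it sees a larger one.

Node $v$ writes its view of the execution on a \emph{tape} $T_v$. For each stage, the tape has a \emph{local segment} with the words that $v$ broadcasts, followed by a \emph{public segment} with the announcement that $v$ currently believes. Node $v$ and its out-neighbors all keep a \emph{copy} $\hat T_v$, which is initially empty and is updated by one cell per round.

\begin{algorithm}[t]
\caption{One round at node $v$}\label{alg:spec}
\textbf{Rebuild} $T_v$ from the empty tape. For stages $s=1,2,\ldots$, until the protocol ends:
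\begin{enumerate}
\item Write the local segment, reading the words of each in-neighbor $u$ from $\hat T_u$. The first word needs no input. Round $r$ of the local part can be completed only if, for every in-neighbor $u$:
\begin{itemize}
\item the first $s-1$ public segments of $\hat T_u$ equal those of $T_v$, and
\item the $s$th local segment of $\hat T_u$ is complete or has at least $r$ cells.
\end{itemize}
If a round cannot be completed, stop writing.
\item Write the largest among the proposal of $v$ and the $s$th public segments, complete or not, of the copies $\hat T_u$. If it is incomplete, stop writing. Otherwise use it as the announcement of stage $s$.
\end{enumerate}
Also stop writing if an instruction is undefined, which can happen after a wrong announcement.

\textbf{Transmit.} If $T_v$ is a prefix of $\hat T_v$, stay silent. Otherwise broadcast $(i,T_v[i])$ for the first position $i$ at which $\hat T_v$ is different or has no cell. Every holder of $\hat T_v$ writes this cell and erases all later cells.
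\end{algorithm}

\begin{remark}
A node stores one copy per in-coming link, and after $t$ rounds each copy has at most $t$ cells. Since announcements can be revised, a node may evaluate its rule for $y_v^k$ more than once for the same $k$.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{The subroutines}

\begin{lemma}\label{lem:name}
\textsc{Name}$(X)$ computes all names in $2\ecc(X)+1$ rounds. If $wj$ is a name, every node of $C_X(wj)$ receives a link with label $j$ from $C_X(w)$. Every name $w$ satisfies
\begin{equation}\label{eq:class}
|C_X(w)|\le\min\Big\{|X|,\ \frac{n}{|w|+1}\Big\}.
\end{equation}
Moreover, $1\le|\textsc{Meet}(X,Y)|\le\min\{|X|,|Y|\}$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be at distance $d\ge1$. Its name is the least sequence $\pi_X(u)j$, taken over the links from nodes $u$ at distance $d-1$ to $v$, where $j$ is the label of the link. These are the links that $v$ initially retains. Their $i$th symbols arrive in round $d+i$, one round before $v$ sends its own. This proves the first two claims.

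A node has at most one out-going link with label $j$. Hence distinct nodes of $C_X(wj)$ receive these links from distinct nodes of $C_X(w)$, and $|C_X(wj)|\le|C_X(w)|$. The classes of the $|w|+1$ prefixes of $w$ are therefore disjoint sets of nonincreasing size, the first of which is $X$. This gives \eqref{eq:class}. Finally, $\textsc{Meet}(X,Y)$ is a nonempty subset of $Y\cap C_X(w)$ for some $w$.
\end{IEEEproof}

\begin{lemma}\label{lem:gather}
If $w$ is among the $h$ least names and $\dist(C(w),v)\le h$, then $v$ knows $w$ at the end of \textsc{Gather}$(h)$.
\end{lemma}

\begin{IEEEproof}
The set of names known to a node is always closed under prefixes, and a prefix is sent before its extensions. Thus the encoding is well defined.

Take a path $v_0,\ldots,v_d=v$ with $v_0\in C(w)$ and $d\le h$. We claim that by the end of round $i+r$, node $v_i$ has sent $w$ or at least $r$ smaller names. This is trivial for $r=0$, and we use induction on $i+r$. By the claim for $(i,r-1)$, we may assume that before round $i+r$ node $v_i$ has sent exactly $r-1$ smaller names and has not sent $w$. If $i=0$, it knows $w$. If $i>0$, the claim for $(i-1,r)$ shows that it has received $w$ or $r$ smaller names. In both cases it knows an unsent name that is at most $w$, so it sends such a name in round $i+r$.

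There are fewer than $h$ names smaller than $w$. Taking $r=h$ shows that $v$ sends $w$ by round $2h$.
\end{IEEEproof}

\begin{lemma}\label{lem:table}
Let $(d_r,w_r)$, $r\ge1$, be the pairs $(\dist(C(w),v),w)$ in increasing order. In \textsc{Table}, node $v$ sends $(d_r,w_r)$ in round $d_r+r$ and sends no other pair. The local part lasts at most $|\cT|+\ecc(F)$ rounds, and the largest announced level is $\ecc(F)$.

For every name $w$, some member of $C(w)$ has the tag $a(w)$. If $w\ne w_0$, then $\ell(w^+)<\ell(w)$, and some link with label $\sigma(w)$ leads from $C(w)$ to $C(w^+)$.
\end{lemma}

\begin{IEEEproof}
Suppose that all nodes follow the stated schedule before round $t$. Consider a pair with $d_r\ge1$ and $d_r+r\le t$. Some in-neighbor $u$ has the pair $(d_r-1,w_r)$, say with rank $r'$. Each of the first $r'$ true pairs of $u$ yields a true pair of $v$ that is at most $(d_r,w_r)$, so $r'\le r$. Hence $u$ sent its pair in round $d_r-1+r'<t$.

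At the start of round $t$, node $v$ therefore holds all its true pairs with $d_r+r\le t$. These form an initial part of its true list. Stored distances are never smaller than true distances, so these pairs occupy their true positions. For the same reason, a stored pair at any later position $r$ has distance at least $d_r>t-r$, and is not sent. This proves the schedule by induction.

Proposals are listed in decreasing order. The first announced distance is thus $\max_{w,v}\dist(C(w),v)=\ecc(F)$, which gives the bound on the duration.

Let $v^*$ be a winner. Its pair for $w$ traveled along a shortest path from $C(w)$ to $v^*$, and it carries the tag of the first node of this path. If $w\ne w_0$, the first link has label $\sigma(w)$. The second node lies in $C(w^+)$ and is at distance $\ell(w)-1$ from $v^*$ along the path. Hence $\ell(w^+)\le\ell(w)-1$.
\end{IEEEproof}

\begin{lemma}\label{lem:test}
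Every test $(A,B)$ in Algorithm~\ref{alg:halve} satisfies $B\ne\emptyset$ and $|A|+|B|\le|S|$. Hence a failed \textsc{Test} replaces $S$ by a nonempty set of at most half its size. If a link test $(w,j,w')$ passes, the links with label $j$ that leave $C(w)$ form a bijection from $C(w)$ to $B$.
\end{lemma}

\begin{IEEEproof}
In step~3 we have $B=C(wj)\ne\emptyset$ by Lemma~\ref{lem:name}. In step~5, $B\ne\emptyset$ by Lemma~\ref{lem:table}. In step~6, $B$ is the winner set of \textsc{Sum}.

For a value test, $|A|+|B|=|C(w)|\le|S|$ by \eqref{eq:class}. For a link test, each member of $C(w)$ contributes exactly one to $\sum_v\omega_v(w,j)$. It does so at the head of its link $j$ if it has one, and at itself otherwise. Since $\omega_v(w,j)\ge\mathbf 1_A(v)+\mathbf 1_B(v)$ for all $v$,
\[
|A|+|B|\le\sum_v\omega_v(w,j)=|C(w)|\le|S|.
\]
If $A\ne\emptyset$, Lemma~\ref{lem:name} gives $1\le|\textsc{Meet}(A,B)|\le|S|/2$. If $A=\emptyset$, then $\omega_v(w,j)=\mathbf 1_B(v)$ for all $v$. In that case every member of $C(w)$ has a link $j$, and each node of $B$ receives exactly one of these links, while no other node receives any.
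\end{IEEEproof}

\subsection{Cost of the staged protocol}

\begin{proposition}\label{pr:staged}
All outputs of Algorithm~\ref{alg:halve} are correct. Each completed pass of step~6 costs $O(D)$. All other stages together cost $O(n)$.
\end{proposition}

\begin{IEEEproof}
\emph{Correctness.} If step~3 passes, Lemma~\ref{lem:test} gives $|C(wj)|=|C(w)|$ for all $wj\in\cT$. Since $\cT$ is closed under prefixes,
\begin{equation}\label{eq:equal}
|C(w)|=|S|\quad\text{for all }w\in\cT.
\end{equation}
If step~5 is reached, these classes partition $\V$, so $n=|S|\,|\cT|$. If its tests pass, every member of $C(w)$ has the tag $a(w)$, and the frequencies are correct.

Moreover, by Lemma~\ref{lem:test} and \eqref{eq:equal}, the links with label $\sigma(w)$ then form a bijection from $C(w)$ to $C(w^+)$. Levels decrease strictly along these links. They therefore split $\V$ into $|S|$ trees directed towards $C(w_0)$, each with one node of every class. In \textsc{Sum} each root obtains the sum over its tree. If the test in step~6 passes, all these sums equal $s$, and the average is $|S|s/n=s/|\cT|$. By \eqref{eq:cost}, the two stages of a pass cost $O(D)$.

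\emph{An invariant.} The budget $h$ never decreases and $|S|$ never increases. We claim that after each step
\begin{equation}\label{eq:inv}
h\,|S|\le2n .
\end{equation}
This holds initially. In step~1, the winners lie in a class whose name has length $e$. By Lemma~\ref{lem:name}, the new set $S$ has at most $n/(e+1)$ nodes and is no larger than the old one. So \eqref{eq:inv} is preserved. In step~4, $h$ is doubled only if $|\cT|=h$, and then $h|S|\le n$ by \eqref{eq:equal}.

\emph{Progress.} Let $h_i$ and $S_i$ be the values after step~1 of phase $i$. If phase $i$ is followed by another phase, let $e_i$ be the largest eccentricity in the family $\cF$ formed at its end. The length announced in the next step~1 is $e_i$, so
\begin{equation}\label{eq:he}
h_{i+1}\ge2e_i .
\end{equation}
We claim that
\begin{equation}\label{eq:progress}
|S_{i+1}|\le|S_i|/2\quad\text{or}\quad h_{i+1}\ge2h_i .
\end{equation}
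This is clear if a test fails or if step~4 doubles $h$. In the remaining case, step~4 announces the least name $w\notin\cT$, and $|\cT|<h_i$. All smaller names lie in $\cT$, so $w$ is among the $h_i$ least names. A node that proposed $\cT$ listed all the names it knew, so it did not know $w$. Lemma~\ref{lem:gather} gives $\ecc(C(w))>h_i$. Since $C(w)$ is the winner set of step~4, we have $e_i>h_i$, and \eqref{eq:progress} follows from \eqref{eq:he}.

By \eqref{eq:inv} and \eqref{eq:progress} there are finitely many phases. Over the phases with $h_{i+1}\ge2h_i$, the budgets grow geometrically and are at most $n$, so they sum to at most $2n$. Over the phases with $|S_{i+1}|\le|S_i|/2$, they sum to at most
\[
\sum_i\frac{2n}{|S_i|}\le2n\Big(\frac12+\frac14+\cdots\Big)=2n .
\]
The last budget is at most $2n$. Therefore
\begin{equation}\label{eq:sumh}
\sum_ih_i\le6n .
\end{equation}

\emph{Cost.} Leave out the completed passes of step~6, and consider a phase $i$ other than the last. It has at most $11$ stages, and each of its winner sets has eccentricity at most $e_i$. We bound the local parts and the announcements.
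\begin{itemize}
\item The first stage needs $O(h_i)$ rounds and cells, since $2e\le h_i$.
\item Every other call of \textsc{Name}, including those inside \textsc{Meet}, starts from a winner set of this phase. These stages and step~4 need $O(1+e_i)$ rounds and cells.
\item \textsc{Gather} needs $O(h_i)$, and each \textsc{Test} needs $O(1)$.
\item \textsc{Table} and \textsc{Sum} need $O(h_i+\ecc(F))$ by Lemma~\ref{lem:table}, and $\ecc(F)\le e_i$.
\end{itemize}
The phase thus costs $O(h_i+e_i)$, which is $O(h_{i+1})$ by \eqref{eq:he}. The same count bounds the cost of the last phase by $O(h_i+D)=O(n)$. Summing with \eqref{eq:sumh} completes the proof.
\end{IEEEproof}

\subsection{Execution without global information}

Let $T_v^*$ be the \emph{true tape} of $v$, which contains its local segments and the announcements $\beta_1,\beta_2,\ldots$ of the staged protocol.

\begin{proposition}\label{pr:spec}
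Let $t_s$ be the total cost of the first $s$ stages. Under Algorithm~\ref{alg:spec}, from the end of round $t_s$ onwards, every tape and every copy agrees with the true tape up to the end of $\beta_s$. If stage $s$ is the last one, nothing is sent after round $t_s$.
\end{proposition}

\begin{IEEEproof}
Call a tape or copy of $v$ \emph{sound} if it is a prefix of $T_v^*$, or if its first difference from $T_v^*$ lies in a public segment and its cell there is smaller than the true cell. Its \emph{agreement} is the length of its longest common prefix with $T_v^*$.

\emph{All tapes and copies are sound.} We use induction on the round. Suppose that all copies are sound and that $T_v$ has been rebuilt correctly up to $\beta_{s-1}$. A sound copy that contains $\beta_1,\ldots,\beta_{s-1}$ has no wrong cell in its $s$th local segment. Hence $v$ reads only true words and writes only true words. If it finishes the local part, it obtains its true proposal.

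Each candidate in step~2 is then a prefix of $\beta_s$ or is smaller than $\beta_s$ at the first difference. The same holds for the largest candidate. If this candidate equals $\beta_s$, the argument continues with stage $s+1$. If it is a proper prefix of $\beta_s$, it is incomplete and $v$ stops writing. Otherwise $T_v$ is sound whatever follows. A transmission turns $\hat T_v$ into a prefix of $T_v$, so the copies remain sound.

\emph{Agreements never decrease.} Suppose that all cells of $T_v$ before a given cell of stage $s$ are correct. By the preceding argument, this cell is written correctly exactly in the following cases.
\begin{itemize}
\item It is the first cell of the local segment.
\item It is cell $r+1$ of the local segment, and the copy of every in-neighbor is correct up to cell $r$ of its local segment, or up to the end of that segment if it is shorter.
\item It is cell $i$ of $\beta_s$, and either the proposal of $v$ or the copy of some in-neighbor is correct up to cell $i$ of $\beta_s$.
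\end{itemize}
Thus the agreement of $T_v$ is a nondecreasing function of the agreements of the copies that $v$ reads. If $T_v$ has larger agreement than $\hat T_v$, the transmission increases the agreement of $\hat T_v$ by one. If the two are equal, it leaves that agreement unchanged. By induction on the round, no agreement decreases, and that of $\hat T_v$ never exceeds that of $T_v$.

\emph{Timing.} Suppose that all copies are correct up to $\beta_{s-1}$ after round $t_{s-1}$, where $t_0=0$. By the first two cases and induction on $r$, after round $t_{s-1}+r$ all copies are correct up to cell $r$ of the next local segment, or up to its end. So all local segments of stage $s$ are complete after round $t'=t_{s-1}+L+1$.

Let $W$ be the winners of stage $s$, and let $d=\dist(W,v)$. We claim that $\hat T_v$ is correct up to cell $i$ of $\beta_s$ after round $t'+d+i$. This holds for $i=0$, and we use induction on $d+i$. Before round $t'+d+i$, the copy $\hat T_v$ is correct up to cell $i-1$. Also, either $v$ is a winner, or it has an in-neighbor at distance $d-1$ whose copy is correct up to cell $i$. By the third case, $T_v$ is correct up to cell $i$ in this round. Hence so is $\hat T_v$ after the transmission.

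All copies are therefore correct up to the end of $\beta_s$ after round $t'+\ecc(W)+|\beta_s|=t_s$. If this is the last stage, every tape equals its copy from then on, and all nodes are silent.
\end{IEEEproof}

\subsection{Round and message complexity}

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Let Algorithm~\ref{alg:halve} be executed by Algorithm~\ref{alg:spec} on a fixed, strongly connected digraph under Assumption~\ref{as:links}. For every labeling of the links and all inputs:
\begin{enumerate}
\item the frequencies of the tags settle by round $cn$;
\item for each $k\le K$, the average $z^k$ settles by round $c(n+kD)$;
\item no message is sent after round $c(n+KD)$;
\item a message of round $t$ consists of $O(\log(n+t))$ bits, at most one tag, and at most one vector, which is a sum of at most $t$ local vectors.
\end{enumerate}
In particular, with $K=0$, the frequencies and the exact average of $b$-bit integers are computed in $O(n)$ rounds with messages of $O(b+\log n)$ bits.
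\end{theorem}

\begin{IEEEproof}
Each node takes every output from its first occurrence on the current tape. The frequencies are first output before any pass of step~6, and $z^k$ is output at the end of the $k$th completed pass. Claims 1)--3) follow from Propositions~\ref{pr:staged} and~\ref{pr:spec}.

Claim 4) must also cover cells written after a wrong announcement. A copy grows by at most one cell per round, so a cell sent in round $t$ has position at most $t$. Public cells taken from an in-neighbor, and data forwarded in \textsc{Table}, were sent in earlier rounds and are covered by induction. Up to sign, every other integer is one of the following:
\begin{itemize}
\item a label, which is at most $n$;
\item a distance, a name length or a round number, which is at most the number of local cells written so far;
\item a position in a list or an index of a set or test, which is at most a constant times the number of cells written so far.
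\end{itemize}
All of these are $O(n+t)$.

In \textsc{Sum}, a node reads only from in-neighbors that hold the same table. It adds at most one vector for each child name, and only vectors sent in earlier rounds. Each name has at most one parent, so a sum has at most one term per name in $\cT$. Since $\cT$ precedes this cell on the tape, $|\cT|\le t$.
\end{IEEEproof}

\begin{corollary}\label{co:halt}
In the setting of Theorem~\ref{th:main}, all nodes can halt in the same round with the correct outputs:
\begin{enumerate}
\item by round $c(n+KD)+D'$, if they know a common bound $D'\ge D$;
\item within $O(n+KD)$ rounds, if they know that the tags are pairwise distinct.
\end{enumerate}
The bounds on the messages are unchanged.
\end{corollary}

\begin{IEEEproof}
Let $t^*$ be the last round in which a cell is sent. After a round without cells nothing changes, so a cell is sent in each of the rounds $1,\ldots,t^*$. The nodes run a max-consensus on the latest round in which a cell is known to have been sent, starting from $0$. After round $t$, the value $m_v$ of node $v$ satisfies
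\[
\min\{t^*,\,t-D+1\}\le m_v\le t^* .
\]
Hence the first round with $t-m_v\ge D'$ is $t^*+D'$ at every node. The nodes halt in that round.

For 2), the nodes first run the schedule of \textsc{Table} with each node as its own class and its tag as its name. The schedule does not use the number of classes. Now $d_r\le r-1$, so by Lemma~\ref{lem:table} a node has sent $r$ pairs by round $2r-1$ if and only if $r\le n$. Thus all nodes learn $n$ in round $2n+1$. They then apply 1) with $D'=n$.
\end{IEEEproof}

The random real initial values used in \cite{JC} are distinct with probability one, so they can serve as the tags in 2).

\begin{corollary}\label{co:delay}
Suppose that the rounds are not synchronized. Each node executes Algorithm~\ref{alg:spec} at least once in every $\tau$ time steps, and each link delivers its messages in order within $\tau$ steps. Then claims 1)--3) of Theorem~\ref{th:main} hold with the bounds multiplied by $O(\tau)$. The nodes need not know $\tau$.
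\end{corollary}

\begin{IEEEproof}
The version of $\hat T_u$ held by an out-neighbor is now an earlier version of the one held by $u$, and the versions arrive in order. In the proof of Proposition~\ref{pr:spec}, soundness and the monotonicity of the agreements are unaffected. Each step of the timing argument needs one activation and one delivery, and so takes at most $2\tau$ time steps.
\end{IEEEproof}

\subsection{Convergence rate of ADMM}

\begin{theorem}\label{th:admm}
Let the digraph be fixed and strongly connected, and let Assumption~\ref{as:links} and the hypotheses of Proposition~\ref{pr:admm} hold. Given only common values of $\rho$ and $K$, the nodes compute the first $K$ iterates of \eqref{eq:admm} exactly. These iterates settle within $O(n+KD)$ rounds, and each message has at most one vector and $O(\log(n+K))$ further bits. With $K=\lceil R/\epsilon\rceil$, the gap in \eqref{eq:gap} is at most $\epsilon$ after $O(n+DR/\epsilon)$ rounds.
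\end{theorem}

\begin{IEEEproof}
The variables $x_v^k$ and $\lambda_v^{k-1}$ are determined by $f_v$ and $z^1,\ldots,z^{k-1}$. Apply Theorem~\ref{th:main} with equal tags and $y_v^k=x_v^k+\lambda_v^{k-1}/\rho$, and then Proposition~\ref{pr:admm}.
\end{IEEEproof}

\begin{remark}
The iterates coincide with those of centralized ADMM, so every other guarantee for \eqref{eq:admm} carries over. The same holds for any method whose only global operation is an average, such as accelerated gradient descent. An average of newly created inputs cannot reach all nodes in fewer than $D$ rounds. Hence the cost per iteration has the best possible order among methods that complete each average before starting the next.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A digraph of diameter two}

Take a path $u_1\to u_2\to\cdots\to u_{n-1}$ and a hub $o$ with links to and from every $u_i$. For $n\ge3$ the diameter is two, so $K$ ADMM iterations take $O(n+K)$ rounds by Theorem~\ref{th:admm}.

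Now let $P$ be any weight matrix for FTERC. Let $U$ be the sum of the two spaces in \eqref{eq:M} for $v=o$ and $v=u_{n-1}$. It is invariant under right multiplication by $P$. For $i\ge2$, the row $e_{u_i}^\top P$ is a combination of $e_{u_i}^\top$, $e_o^\top$ and $e_{u_{i-1}}^\top$, and the last coefficient is positive. By downward induction on $i$, the space $U$ contains every coordinate row. Therefore
\[
(M_o+1)+(M_{u_{n-1}}+1)\ge n .
\]
For every choice of positive weights, the method of \cite{JC} thus takes $\Omega(Kn)$ rounds on this digraph.

\subsection{Rings and stars}

The following standard arguments show what cannot be improved. The third is the usual obstruction to termination in anonymous rings \cite{asw}.

\begin{proposition}\label{pr:lower}
Consider any deterministic algorithm under Assumption~\ref{as:links}.
\begin{enumerate}
\item On the directed ring, for some binary inputs, the average does not settle before round $n-2$.
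\item On the bidirectional star, with tags in $\{0,\ldots,n^2\}$ and messages of $O(\log n)$ bits, the frequencies need $\Omega(n)$ rounds in the worst case.
\item Without information about the network, the nodes cannot halt with the correct average on all directed rings with binary inputs.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For 1), compare the all-zero input with an input that has a single one. The node at distance $n-1$ from the one cannot distinguish them before round $n-2$.

For 2), give one leaf the tag $0$ and give the other nodes distinct positive tags. The leaf must distinguish $\binom{n^2}{n-1}\ge n^{n-1}$ outcomes, and it receives $O(\log n)$ bits per round.

For 3), suppose that the nodes of an all-zero ring halt in round $t$. In a ring of $t+3$ nodes with a single one, the node farthest from the one has the same history up to round $t$. It halts with the wrong output $0$.
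\end{IEEEproof}

The input in 3) belongs to the exceptional set of FTERC with equal weights. A distant node initially observes constant sequences, so its Hankel matrices are singular too early.

\section{Conclusions and Future Directions}\label{sec:concl}

\subsection{Conclusions}

On a fixed, strongly connected digraph with numbered links, anonymous nodes can compute the input frequencies deterministically in $O(n)$ rounds with logarithmic messages. They need no global information and no genericity of the inputs. This matches the worst-case order attainable with unique identifiers. The same algorithm runs $K$ exact ADMM iterations in $O(n+KD)$ rounds.

\subsection{Future Directions}

The halving argument relies on the fact that a node has at most one link with each label. It does not apply when a node knows only its out-degree, and we do not know whether linear time with logarithmic messages is deterministically possible for all inputs in that model. Our analysis also does not cover time-varying links. Finally, the memory per link is linear in the number of rounds, and it would be useful to reduce it.

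\end{document}
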